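\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\cC}{\boldsymbol{\mathcal C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\me}{m_{\rm eff}}
\newcommand{\mh}{m_{{\rm eff},h}}
\newcommand{\be}{b_{\rm ess}}
\newcommand{\db}{\bar\partial}
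\newcommand{\dt}{d_t}

\title[Thermo-poroelasticity with indefinite storage]{Thermo-poroelasticity with indefinite storage: the sharp well-posedness threshold on polygons and the approximation of optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine all symmetric storage matrices for which quasi-static linear thermo-poroelasticity, with constant coefficients and an isotropic skeleton, is well posed on a plane Lipschitz polygon with mixed boundary conditions. These are also exactly the matrices for which the box-constrained distributed control problem is solvable for all $H^1$ initial data. The criterion is an explicit inequality involving the Lam\'e constants and the angles of the clamped corners, and we settle the case of equality as well. It covers the indefinite matrices that describe incompressible constituents with thermal expansion. When only the corners are unstable, we find the exact exponential rate at which the growth rates of the unstable modes tend to infinity. In two and three dimensions, we prove an error estimate of order $\mathcal O(h^r+\Delta t)$ for the dG(0) approximation of the optimal controls, where $r$ is the elliptic regularity exponent. It holds under the effective storage condition, strictly inside the well-posed range and off a discrete exceptional set, provided that $\Delta t\ge C_0h^2$. A Taylor--Hood example shows that stability can fail without this lower bound.
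\end{abstract}
\keywords{Thermo-poroelasticity; indefinite storage; Cosserat spectrum; corner instability; optimal control; finite element methods.}
\subjclass{35Q74, 74F10, 49J20, 65M12, 65M60}
\maketitle

\section{Introduction}
Heating a saturated rock or clay raises its pore pressure, because the fluid expands more than the pore space does. This effect matters in geothermal reservoirs and around buried radioactive waste. It is modelled by adding an energy balance to Biot's consolidation equations \cite{Biot}.

In soft media one often neglects the compressibility of the fluid and the grains and keeps their thermal expansion. A classical example, with one-way thermal coupling, is \cite{BS}. In the fully coupled model this idealization makes the storage matrix indefinite, and the usual energy method no longer applies. We show that the geometry of the clamped boundary decides whether the resulting problem is well posed.

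\subsection{The thermo-poroelastic consolidation model}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron. The unknowns are the displacement $\bu$ and the pair $y=(p,\theta)$ of pressure and temperature. The controls $\mm=(m_p,m_\theta)$ are the fluid and heat sources. We use the formulation of Lee \cite{Lee}, in which the equilibrium equation is differentiated in time:
\begin{subequations}\label{eq:model}
\begin{align}
-\dive(\cC\epsilon(\dot\bu))+\nabla(c\cdot\dot y)&=\ff,\\
\bS\dot y+c\,\dive\dot\bu-\bigl(\dive(\kappa_p\nabla p),\dive(\kappa_\theta\nabla\theta)\bigr)^\top&=-\mm .
\end{align}
\end{subequations}
All coefficients are constant. Here $\cC\epsilon=2\mu\epsilon+\lambda(\operatorname{tr}\epsilon)\II$ with $\mu>0$ and $\lambda\ge0$, the tensors $\kappa_p,\kappa_\theta$ are symmetric positive definite, and
\[
c=\begin{pmatrix}\alpha_p\\ \alpha_\theta\end{pmatrix},\qquad
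c^\perp=\begin{pmatrix}-\alpha_\theta\\ \alpha_p\end{pmatrix},\qquad
\bS=\begin{pmatrix}s_{pp}&s_{p\theta}\\ s_{p\theta}&s_{\theta\theta}\end{pmatrix},\qquad \alpha_p,\alpha_\theta>0 .
\]
The body is clamped on $\Gamma_d$ and free of total traction on $\Gamma_t=\partial\Omega\setminus\Gamma_d$, where $|\Gamma_t|>0$. The pressure vanishes on $\Gamma_p$, the temperature vanishes on $\Gamma_\theta$, and the corresponding fluxes vanish on the rest of the boundary. Each of $\Gamma_d,\Gamma_p,\Gamma_\theta$ is a nonempty finite union of nondegenerate segments ($d=2$) or polygons ($d=3$).

The analyses of this system known to us require at least $\bS\ge0$; see, for example, \cite{ABB,BANR}. Nonnegative storage is also assumed in the isothermal theory \cite{Showalter} and in recent work on its optimal control \cite{KLS,Lee2,Lee3}. Lee \cite{Lee} proved well-posedness, existence of optimal controls, and error estimates when $\bS\ge0$ and the \emph{effective storage condition}
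\begin{equation}\label{eq:Cs}
C_s:=(c^\perp)^\top\bS\,c^\perp>0
\end{equation}
holds. This admits incompressible constituents, $s_{pp}=0$. However, $\bS\ge0$ then forces $s_{p\theta}=0$, which removes thermal expansion from the mass balance. In dynamic thermoelasticity, a constraint that ties deformation to temperature is known to produce unstable plane waves \cite{CS}.

The spectral theory behind our results is that of the Cosserat operator $\dive\Delta^{-1}\nabla$. The influence of corners on it goes back to Friedrichs \cite{Fr}. Costabel, Crouzeix, Dauge and Lafranche \cite{CCDL} found its essential spectrum on fully clamped polygons, and Liu \cite{Liu} recently found the inf-sup constants of regular polygons. Critical coefficient ranges created by corners also occur at interfaces with metamaterials \cite{BCC}. We know of no earlier application of these ideas to the evolution problem \eqref{eq:model}.

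\subsection{Primary contributions}
We allow every symmetric matrix $\bS$ and define its \emph{net storage} by
\begin{equation}\label{eq:sstar}
s_\star:=\inf\{\eta^\top\bS\eta:\ \eta\in\mathbb R^2,\ c\cdot\eta=1\}\in[-\infty,\infty).
\end{equation}
Thus $\bS\ge0$ if and only if $s_\star\ge0$. Under \eqref{eq:Cs}, $s_\star=\det\bS/C_s$.

For $d=2$, a \emph{clamped corner} is a vertex of angle different from $\pi$ near which both sides belong to $\Gamma_d$. Let $\omega_1,\dots,\omega_J\in(0,2\pi)$ be the angles of the clamped corners, and set
\begin{equation}\label{eq:bOmega}
\varrho_\Omega:=\min_{1\le j\le J}\frac12\Bigl(1-\frac{|\sin\omega_j|}{\omega_j}\Bigr),\qquad
b_\Omega:=\frac1{\lambda+\mu+\mu/\varrho_\Omega},
\end{equation}
with $\varrho_\Omega:=1/2$ if $J=0$.

Our first and main result is a complete classification in the plane (Theorem~\ref{thm:main}). \emph{The system is well posed if $s_\star>-b_\Omega$ and ill posed if $s_\star<-b_\Omega$. For $s_\star=-b_\Omega$ it is well posed if and only if there is a clamped corner or $\Gamma_d$ lies on one straight line.} In the well-posed case the control problem has a unique solution. In the ill-posed case it has no admissible state for generic initial data.

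Plane waves do not detect this threshold: under \eqref{eq:Cs} they decay whenever $s_\star>-1/(\lambda+2\mu)$, whereas $b_\Omega\le1/(\lambda+3\mu)$. For incompressible constituents, with $s_{pp}=0$, $s_{\theta\theta}>0$ and $s_{p\theta}<0$, the condition $s_\star>-b_\Omega$ reads
\[
s_{p\theta}^2<b_\Omega\bigl(\alpha_p^2s_{\theta\theta}+2\alpha_p\alpha_\theta|s_{p\theta}|\bigr).
\]
On a given polygon the model is therefore well posed for weak thermal expansion. On the other hand, $b_\Omega\sim\omega^2/(12\mu)$ as the smallest clamped angle $\omega$ tends to zero. Every such material is thus ill posed on some triangle.

Second, we describe the instability in the plane when $-1/(\lambda+3\mu)<s_\star<-b_\Omega$. The growth rates $\Lambda_k$ of the unstable modes satisfy $\Lambda_k^{1/k}\to e^{2\pi/\tau}$, where $\tau$ is an explicit sum over the clamped corners (Theorem~\ref{thm:growth}). This law has the same form as that of the Efimov effect \cite{Sobolev}.

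Third, we analyze the scheme of \cite{Lee} for indefinite storage in two and three dimensions. We assume \eqref{eq:Cs}, and that $s_\star$ lies strictly inside the well-posed range and off a discrete exceptional set. If $\Delta t\ge C_0h^2$, the optimal controls converge with order $\mathcal O(h^r+\Delta t)$ (Theorem~\ref{thm:error}). For smaller time steps, the Taylor--Hood scheme can grow like $e^{Ct/h^2}$ while all solutions of the unforced continuous problem decay (Theorem~\ref{thm:TH}). For nonnegative storage, a bound of the same form is known as an accuracy condition \cite{VV}. Here it is a stability condition, and the stabilization of \cite{AGLR} removes it.

In three dimensions we identify the threshold as the bottom of an essential spectrum and bound it in terms of the clamped edges. We do not evaluate it.

\subsection{Organization of the paper}
Section~\ref{sec:wp} reduces well-posedness and existence of optimal controls to the finiteness of an index. Section~\ref{sec:polygon} decides when this index is finite and counts the unstable modes. The scheme is defined in Section~\ref{sec:discrete} and analyzed in Section~\ref{sec:error}. Section~\ref{sec:example} contains the Taylor--Hood example.

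\section{Well-posedness}\label{sec:wp}
In this section $d=2$ or $3$. We eliminate the displacement as in \cite{Lee,Showalter} and expand in eigenfunctions, as is customary for forward-backward equations \cite{Beals}.

\subsection{Notations}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ inner products and norms. Let $\bV\subset H^1(\Omega)^d$ and $Q,\Psi\subset H^1(\Omega)$ consist of the functions vanishing on $\Gamma_d$, $\Gamma_p$, $\Gamma_\theta$, respectively. Put $X=Q\times\Psi$ and $H=L^2(\Omega)^2$. For $y=(p,\theta)$ and $z=(q,\psi)$, let
\[
a_{\bu}(\bv,\bw)=(\cC\epsilon(\bv),\epsilon(\bw)),\qquad
a(y,z)=(\kappa_p\nabla p,\nabla q)+(\kappa_\theta\nabla\theta,\nabla\psi).
\]
These forms are the inner products of $\bV$ and $X$, and $A$ is the operator in $H$ associated with $a$. We abbreviate $L^2(0,T;X)$ to $L^2X$, and similarly for other spaces.

For $\chi\in L^2(\Omega)$ define $U\chi\in\bV$, and for $\ff\in L^2(\Omega)^d$ define $\bu_{\ff}\in\bV$, by
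\[
a_{\bu}(U\chi,\bv)=(\chi,\dive\bv),\qquad a_{\bu}(\bu_{\ff},\bv)=(\ff,\bv)\qquad\forall\bv\in\bV.
\]
The operator $B:=\dive U$ is bounded, self-adjoint and nonnegative on $L^2(\Omega)$. Let $\be$ be the minimum of its essential spectrum. The effective mass form of \cite{Lee} is
\[
\me(y,z)=(\bS y,z)+(B(c\cdot y),c\cdot z),\qquad y,z\in H .
\]

The \emph{index} of a quadratic form, or of a self-adjoint operator, is the supremum of the dimensions of the subspaces on which it is negative definite. We use three standard facts:
\begin{itemize}
\item a form that is nonnegative on a subspace of finite codimension has finite index;
\item a bounded form with negative upper limit along a weakly null sequence has infinite index;
\item a compact operator has arbitrarily small norm on a suitable subspace of finite codimension.
\end{itemize}

\subsection{Well-posedness and existence of optimal control}
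Let $\bu_0\in\bV$, $y_0\in X$, $\ff\in L^2(0,T;L^2(\Omega)^d)$ and $\mm\in L^2H$. Set $g=-\mm-c\,\dive\bu_{\ff}$.

\begin{definition}
A solution of \eqref{eq:model} is a function $y\in L^2X$ such that, for a.e.\ $t\in(0,T)$,
\begin{equation}\label{eq:reduced}
\me(y(t)-y_0,z)+\int_0^ta(y,z)\,dt'=\int_0^t(g,z)\,dt'\qquad\forall z\in X,
\end{equation}
together with the displacement
\begin{equation}\label{eq:u}
\bu(t)=\bu_0+U\bigl(c\cdot(y(t)-y_0)\bigr)+\int_0^t\bu_{\ff}\,dt' .
\end{equation}
The system is well posed if it has a unique solution for all data and this solution depends continuously on the data. Otherwise it is ill posed.
\end{definition}

This is the weak form of \eqref{eq:model} integrated in time, so it includes the solutions considered in \cite{Lee}. The control problem is to minimize
\begin{multline}\label{eq:J}
\frac12\int_0^T\Bigl(\alpha_{\bu,C}\|\bu-\bu_C\|^2+\alpha_{p,C}\|p-p_C\|^2+\alpha_{\theta,C}\|\theta-\theta_C\|^2\\
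+\gamma_p\|m_p\|^2+\gamma_\theta\|m_\theta\|^2\Bigr)dt
\end{multline}
over all solutions with $\mm\in\mathcal M_{ad}$. The targets are square integrable, the tracking weights are nonnegative, and $\gamma_p,\gamma_\theta>0$. The set $\mathcal M_{ad}\subset L^2H$ consists of the controls with values in a fixed nonempty compact rectangle of $\mathbb R^2$.

\begin{lemma}\label{lem:index}
If $s_\star=-\infty$, then $\ind\me=\infty$. Otherwise the infimum in \eqref{eq:sstar} is attained at a vector $c_\star$. Writing $y=\chi c_\star+\chi'c^\perp$, so that $\chi=c\cdot y$, we have
\begin{equation}\label{eq:split}
\me(y,y)=((B+s_\star)\chi,\chi)+C_s\|\chi'\|^2,\qquad C_s\ge0 .
\end{equation}
Hence $\ind\me=\ind(B+s_\star)$. This index is finite if $s_\star>-\be$ and infinite if $s_\star<-\be$.
\end{lemma}
\begin{proof}
If $s_\star=-\infty$, choose $\eta$ with $c\cdot\eta=1$ and $\eta^\top\bS\eta<-\|B\|$. Then $\me$ is negative definite on $\{\chi\eta:\chi\in L^2(\Omega)\}$. Otherwise $\eta^\top\bS\eta$ is a polynomial of degree at most two that is bounded below on the line $c\cdot\eta=1$. It attains its minimum, and minimality gives $(c^\perp)^\top\bS c_\star=0$ and $C_s\ge0$. This proves \eqref{eq:split}. The remaining statements follow from the spectral theorem.
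\end{proof}

The embedding $X\subset H$ is compact. Hence $X$ has an orthonormal basis $\{\varphi_k\}$ with
\[
\me(\varphi_k,z)=\nu_k\,a(\varphi_k,z)\quad\forall z\in X,\qquad \nu_k\to0 .
\]
Since $X$ is dense in $H$, the number of negative $\nu_k$ equals $\ind\me$. If $\nu_k<0$, put $\Lambda_k=-1/\nu_k$. Then $e^{\Lambda_kt}\varphi_k$ solves \eqref{eq:reduced} with $g=0$, and we call $\Lambda_k$ a \emph{growth rate}.

\begin{theorem}\label{thm:abstract}
\begin{enumerate}[\rm(a)]
\item If $\ind\me<\infty$, then \eqref{eq:model} is well posed, and the control problem has a unique solution for all data.
\item If $\ind\me=\infty$, fix $\bu_0$ and $\ff$. The set of $y_0$ for which \eqref{eq:model} has a solution with some $\mm\in L^\infty H$ is meagre in $X$. In particular, the system is ill posed, and for a residual set of $y_0$ the control problem has no admissible state.
\end{enumerate}
\end{theorem}
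\begin{proof}
Put $y_k=a(y,\varphi_k)$, $y_{0,k}=a(y_0,\varphi_k)$ and $g_k=(g,\varphi_k)$. Equation \eqref{eq:reduced} is equivalent to
\begin{equation}\label{eq:modes}
\nu_k\dot y_k+y_k=g_k\quad\text{for all }k,\qquad y_k(0)=y_{0,k}\quad\text{if }\nu_k\ne0 .
\end{equation}
This determines every $y_k$, so solutions are unique.

(a) If $\nu_k\ge0$, multiplication by $y_k$ gives $\int_0^Ty_k^2\le\nu_ky_{0,k}^2+\int_0^Tg_k^2$. Only finitely many other modes remain, and $\sum_kg_k^2\le C\|g\|^2$. Thus $\sum_ky_k\varphi_k$ converges in $L^2X$ to a solution with
\[
\|y\|_{L^2X}\le C(\|y_0\|_X+\|g\|_{L^2H}).
\]
The state is therefore a continuous affine function of $\mm$. It follows that \eqref{eq:J} is continuous and strongly convex on the closed convex set $\mathcal M_{ad}$, so it has a unique minimizer.

(b) Suppose that two initial values admit solutions with controls in $L^\infty H$. The difference of these solutions solves \eqref{eq:reduced} with $g\in L^\infty H$. For this difference and $\nu_k<0$, \eqref{eq:modes} gives
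\[
y_{0,k}=e^{-\Lambda_kt}y_k(t)+\Lambda_k\int_0^te^{-\Lambda_kt'}g_k(t')\,dt' .
\]
Averaging over $t\in(T/2,T)$, we obtain $|y_{0,k}|\le C\varepsilon_k$, where $\varepsilon_k=\Lambda_k^{-1}+\|\varphi_k\|$ and $C$ is independent of $k$. Now $\varepsilon_k\to0$, so the functionals $a(\cdot,\varphi_k)/\varepsilon_k$ have unbounded norms. By the Banach--Steinhaus theorem, the set on which they are pointwise bounded is meagre. All initial values that admit a solution lie in one translate of this set.
\end{proof}

\section{The sharp storage threshold}\label{sec:polygon}
In this section we decide when $B-b$ has finite index, where $b=-s_\star$. Except in Corollary~\ref{cor:3d}, we take $d=2$.

\subsection{Complementary energy}
Identify $x\in\mathbb R^2$ with $\zeta=x_1+ix_2$, and likewise identify vector fields with complex functions. Let $\partial=\frac12(\partial_1-i\partial_2)$ and $\db=\frac12(\partial_1+i\partial_2)$. We write a symmetric tensor as $\sigma=(P,D)$, where
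\[
P=\tfrac12(\sigma_{11}+\sigma_{22}),\qquad D=\tfrac12(\sigma_{11}-\sigma_{22})+i\sigma_{12}.
\]
With $K=\lambda+\mu$, we have
\begin{gather}
\sigma:\epsilon(\bv)=P\dive\bv+\re(\overline D\,2\db\bv),\qquad
a_{\bu}(\bv,\bv)=K\|\dive\bv\|^2+\mu\|2\db\bv\|^2,\label{eq:complex}\\
\cW(\sigma):=(\cC^{-1}\sigma,\sigma)=K^{-1}\|P\|^2+\mu^{-1}\|D\|^2.\notag
\end{gather}
Let $\cE$ be the space of symmetric $L^2$ fields with $(\sigma,\epsilon(\bv))=0$ for all $\bv\in\bV$. Fields on $\Omega$ are always extended by zero. Every $\sigma\in\cE$ is then divergence free in $\mathbb R^2\setminus\overline{\Gamma_d}$. Define
\[
E_\varrho(\sigma):=\|D\|^2-\varrho\|P\|^2 .
\]

\begin{lemma}\label{lem:dual}
We have $(B\chi,\chi)=\min_{\sigma\in\cE}\cW(\chi\II-\sigma)$. If $0<b<1/K$ and
\begin{equation}\label{eq:rho}
\varrho=\frac{\mu b}{1-Kb},\qquad\text{that is,}\qquad b=\frac1{K+\mu/\varrho},
\end{equation}
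then the index of $B-b$ equals the index of $E_\varrho$ on $\cE$.
\end{lemma}
\begin{proof}
The field $\sigma_\chi:=\chi\II-\cC\epsilon(U\chi)$ belongs to $\cE$, and $\cC\epsilon(U\chi)$ is $\cW$-orthogonal to $\cE$. This gives the first line of the following identity for $\sigma\in\cE$. The second line is obtained by completing the square in $\chi$:
\begin{equation}\label{eq:joint}
\begin{aligned}
\cW(\chi\II-\sigma)-b\|\chi\|^2&=((B-b)\chi,\chi)+\cW(\sigma-\sigma_\chi)\\
&=\frac{1-Kb}{K}\Bigl\|\chi-\frac{P}{1-Kb}\Bigr\|^2+\frac1\mu E_\varrho(\sigma).
\end{aligned}
\end{equation}
The first line proves the minimum formula. Adding a nonnegative form in an independent variable does not change an index. Hence both indices equal that of the left-hand side on $L^2(\Omega)\times\cE$.
\end{proof}

\subsection{Infinite sectors}
Let $W=\{e^{\ell+i\phi}:\ell\in\mathbb R,\ |\phi|<\omega/2\}$ with $0<\omega<2\pi$. Let $\cE(W)$ be the space of divergence-free symmetric $L^2$ fields on $W$, with no boundary condition.

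For $P\in L^2(W)$, let $\bv_P$ be the finite-energy solution of $\Delta\bv_P=\nabla P$ that vanishes on $\partial W$. Put $\Sigma P=\dive\bv_P$ and $D_P=-2\db\bv_P$. Test fields satisfy $\|2\db\bv\|=\|\nabla\bv\|\ge\|\dive\bv\|$. By \eqref{eq:complex}, $D_P$ is therefore the field $D$ of least norm with $(P,D)\in\cE(W)$. Moreover $\|D_P\|^2=(\Sigma P,P)\le\|P\|^2$, and
\begin{equation}\label{eq:Esector}
E_\varrho(\sigma)=((\Sigma-\varrho)P,P)+\|D-D_P\|^2\qquad\forall\sigma\in\cE(W).
\end{equation}
Minimizing first in $D$ and then in $P$, we also obtain
\begin{equation}\label{eq:BW}
\min_{\sigma\in\cE(W)}\cW(\chi\II-\sigma)=(B_W\chi,\chi),\qquad B_W:=\Sigma(\mu+K\Sigma)^{-1}.
\end{equation}

Let $\widehat P(\xi)\in L^2(-\omega/2,\omega/2)$ be the unitary Fourier transform of $e^\ell P$ with respect to $\ell$. The map $P\mapsto\widehat P$ is an isometry. Let $e_\xi$ be the $L^2$-normalization of $\cos((1-i\xi)\phi)$ if $\omega\le\pi$, and of $\sin((1-i\xi)\phi)$ if $\omega>\pi$. Put
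\[
\varrho_\omega(\xi)=\frac12\Bigl(1-\frac{\xi\,|\sin\omega|}{\sinh(\omega\xi)}\Bigr).
\]
For $\omega\ne\pi$, this function increases strictly with $|\xi|$ to the limit $1/2$, and its minimum at $\xi=0$ is nondegenerate. For $\tau>0$, let $\Pi_\tau$ be the orthogonal projection given by $\widehat P\mapsto1_{\{|\xi|<\tau\}}(\widehat P,e_\xi)e_\xi$. It preserves real functions because $e_{-\xi}=\overline{e_\xi}$.

The computation in part (i) below is that of \cite[Section~3]{CCDL}. The trace argument in part (iii) is Landau's \cite{Landau}.

\begin{lemma}\label{lem:sector}
\begin{enumerate}[\rm(i)]
\item There are self-adjoint operators $\Sigma(\xi)$ with $\widehat{\Sigma P}(\xi)=\Sigma(\xi)\widehat P(\xi)$. They satisfy $\Sigma(\xi)e_\xi=\varrho_\omega(\xi)e_\xi$ and $\Sigma(\xi)\ge\frac12$ on $e_\xi^\perp$. In particular, the spectrum of $\Sigma$ has minimum $\varrho_\omega(0)$, and $E_{1/2}\ge0$ on $\cE(W)$ if $\omega=\pi$.
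\item Let $\omega\ne\pi$, $\varrho\le\varrho_\omega(0)$, and $G=W\cap\{R_0<|x|<R\}$ with $0<R_0<R$. There is a linear functional on $\cE(W)$ on whose kernel $\|\sigma\|_{L^2(G)}^2\le CE_\varrho(\sigma)$.
\item For an interval $I$, let $1_I$ be multiplication by the indicator of $\{\ell\in I\}$. For each $\beta\in(0,1)$, the number of eigenvalues of $\Pi_\tau1_I\Pi_\tau$ larger than $\beta$ is $\tau|I|/\pi+o(|I|)$ as $|I|\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the variables $(\ell,\phi)$, the problem for $\bv_P$ is a Dirichlet problem on a strip that is invariant under translations in $\ell$. Its Fourier transform is a Dirichlet problem for $\partial_\phi^2-\xi^2$, whose solution operator is smooth in $\xi\in\mathbb R$. This defines the self-adjoint operators $\Sigma(\xi)$. They describe the action of $\Sigma$ on functions homogeneous of degree $n-1$, where $n=i\xi$.

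Since $P-\dive\bv_P$ is harmonic, the range of $1-\Sigma(\xi)$ lies in the span of the angular parts of $\zeta^{n-1}$ and $\bar\zeta^{\,n-1}$. Thus $\Sigma(\xi)=1$ on the orthogonal complement of this span. For $P=\zeta^{n-1}$ and $\xi\neq0$, the solution, as a $\mathbb C^2$-valued field, is
\[
\frac14\begin{pmatrix}1\\ i\end{pmatrix}\bigl(\bar\zeta\zeta^{n-1}-a_1\zeta^n-a_2\bar\zeta^{\,n}\bigr),
\qquad\text{where}\quad a_1+a_2e^{\mp in\omega}=e^{\mp i\omega}.
\]
Hence $a_2=\sin\omega/\sin(n\omega)$, and the divergence of the solution is
\[
\frac12\Bigl(\zeta^{n-1}-\frac{\xi\sin\omega}{\sinh(\omega\xi)}\,\bar\zeta^{\,n-1}\Bigr).
\]
By reflection, the same formula holds with $\zeta$ and $\bar\zeta$ exchanged. So $\zeta^{n-1}\pm\bar\zeta^{\,n-1}$ are eigenfunctions with eigenvalues $\frac12(1\mp\xi\sin\omega/\sinh(\omega\xi))$. The case $\xi=0$ follows by continuity.

(ii) Split $P=P_1+P_2$ with $P_1=\Pi_1P$, and write $\widehat P_1=\tilde g(\xi)e_\xi$, where $\tilde g$ is the Fourier transform of a function $g(\ell)$. We have $\varrho_\omega(\xi)-\varrho\ge C^{-1}\min(\xi^2,1)$ and $\varrho<1/2$. Therefore (i) and \eqref{eq:Esector} give
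\[
\|g'\|^2+\|P_2\|^2+\|D-D_P\|^2\le CE_\varrho(\sigma).
\]
The transform of the tensor $(P_1,D_{P_1})$ is $\tilde g(\xi)\sigma_\xi(\phi)$ with $\sigma_\xi$ smooth in $\xi$. Thus $\|\sigma_\xi-\sigma_0\|\le C|\xi|$ for $|\xi|\le1$. Since also $\|D_{P_2}\|\le\|P_2\|$, we obtain
\[
\iint|e^\ell\sigma-g(\ell)\sigma_0(\phi)|^2\,d\ell\,d\phi\le CE_\varrho(\sigma).
\]
Take the functional $\sigma\mapsto g(0)$. On its kernel, $\|g'\|$ controls $g$ on the interval $(\log R_0,\log R)$.

(iii) In the variable $\ell$, the projection $\Pi_\tau$ is convolution with the operator-valued kernel
\[
k(\ell)=\frac1{2\pi}\int_{-\tau}^\tau e^{i\xi\ell}(\cdot,e_\xi)e_\xi\,d\xi .
\]
By Plancherel's theorem, $\int_{\mathbb R}\|k\|_{\rm HS}^2\,d\ell=\tau/\pi$. The eigenvalues $\beta_i\in[0,1]$ of $\Pi_\tau1_I\Pi_\tau$ therefore satisfy
\[
\sum\beta_i=\|1_I\Pi_\tau\|_{\rm HS}^2=\frac{\tau|I|}\pi,\qquad
\sum\beta_i^2=\int_I\int_I\|k(\ell-\ell')\|_{\rm HS}^2\,d\ell\,d\ell'=\frac{\tau|I|}\pi-o(|I|).
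\]
So $\sum\beta_i(1-\beta_i)=o(|I|)$. Hence both $\sum_{\beta_i\le\beta}\beta_i$ and $\sum_{\beta_i>\beta}(1-\beta_i)$ are $o(|I|)$, which proves the claim.
\end{proof}

\subsection{Localization}
Let $x^1,\dots,x^J$ be the clamped corners and $W_1,\dots,W_J$ their tangent sectors. Choose $R$ so small that the discs of radius $2R$ about the $x^j$ are disjoint, and that in each of them $\Omega$ coincides with $W_j$ and has both sides clamped. Let $O_j$ be the disc of radius $R$ about $x^j$.

Every other point of $\overline\Omega$ is the center of a disc whose closure contains no clamped corner and in which $\Gamma_d$ lies on one diameter. Complete $O_1,\dots,O_J$ to a finite cover of $\overline\Omega$ by such discs. Take smooth cutoffs supported in the discs whose squares sum to one on $\overline\Omega$. List each added disc and its cutoff twice, once with each half-plane bounded by the line of the diameter. We obtain triples $(O_j,W_j,\eta_j)$ such that
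\begin{equation}\label{eq:partition}
\sum_j\eta_j^2\,1_{W_j}=1\quad\text{a.e.\ in }\Omega ,
\end{equation}
and every $\sigma\in\cE$ is divergence free in $W_j\cap O_j$.

For $j\le J$ we have $\eta_j=1$ on $\Omega\cap\{|x-x^j|\le R_0\}$, for some $R_0>0$. Let $\Omega'$ be $\Omega$ with these sets removed. Put $G_j=W_j\cap\{R_0<|x-x^j|<R\}$ for $j\le J$, and $G_j=W_j\cap O_j$ for $j>J$.

Given $\sigma$, Korn's inequality provides a unique $\bw\in H^1(G_j)^2$ that vanishes on $\partial W_j$ and satisfies
\[
(\epsilon(\bw),\epsilon(\bv))_{G_j}=(\sigma\nabla\eta_j,\bv)_{G_j}
\]
for all $\bv$ in the same space. Define $T_j\sigma=\epsilon(\bw)$, extended by zero. By Rellich's theorem, $T_j$ is compact on $L^2$. For $\sigma\in\cE$, it depends only on $\sigma|_{\Omega'}$.

If $\sigma$ is divergence free in $W_j\cap O_j$, then $(\eta_j\sigma,\epsilon(\bv))=-(\sigma\nabla\eta_j,\bv)$ for $\bv\in C_c^\infty(W_j)^2$. Therefore
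\begin{align}
\sigma\in\cE&\ \Longrightarrow\ (\eta_j\sigma+T_j\sigma)|_{W_j}\in\cE(W_j)&&\text{for all }j,\label{eq:loc1}\\
\sigma\in\cE(W_j)&\ \Longrightarrow\ \eta_j\sigma+T_j\sigma\in\cE&&\text{for }j\le J.\label{eq:loc2}
\end{align}
For \eqref{eq:loc2}, note that each $\bv\in\bV$ agrees on $W_j\cap O_j$ with an element of $H_0^1(W_j)^2$. The construction in \eqref{eq:loc2} works equally at an interior point of a clamped side, regarded as a corner of angle $\pi$.

\subsection{Interaction of two clamped sides}
Localization cannot decide the case $\varrho=1/2$, because $E_{1/2}$ has an infinite-dimensional kernel on a half-plane. We show that the kernels belonging to two different lines interact, however far apart the two clamped sides are. The fields below come from the Kolosov--Muskhelishvili representation \cite{Musk} with Kolosov constant zero.

\begin{lemma}\label{lem:runge}
If $\Gamma_d$ is not contained in a straight line, then $E_{1/2}$ has infinite index on $\cE$.
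\end{lemma}
\begin{proof}
Choose open segments $\Gamma_1,\Gamma_2\subset\Gamma_d$ on different lines. Write these lines as $\bar\zeta=L_j(\zeta)$ with $L_j$ complex affine. Then $L:=L_2-L_1\not\equiv0$, and we fix $\zeta_0\in\Omega$ with $L(\zeta_0)\ne0$.

\smallskip\noindent\textbf{Cutoffs.}
Join $\zeta_0$ to the midpoint of $\Gamma_j$ by a simple polygonal arc $\gamma_j$ that otherwise lies in $\Omega$. Continue from the midpoint by a short segment outside $\overline\Omega$, and then to infinity by a path that misses $\gamma_j$. Choose $\psi_j\in C_c^\infty(\mathbb R^2)$ equal to one near $\gamma_j$, with a support that misses this last path and meets $\partial\Omega$ only in $\Gamma_j$. Then $\zeta_0$ lies in the unbounded component of the complement of
\[
Z_j:=\overline\Omega\cap\operatorname{supp}\nabla\psi_j .
\]

\noindent\textbf{Trial stresses.}
For a real function $\Phi$, the Airy stress $\mathcal A\Phi:=(2\partial\db\Phi,-2\db^2\Phi)$ is divergence free. For holomorphic $F$, put
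\[
\Phi_j=\re\bigl((\bar\zeta-L_j)F'+L_j'F\bigr),\qquad
\bw_j=-\tfrac12\,\overline{(\bar\zeta-L_j)F''} .
\]
Then $2\db\Phi_j=F'-2\bw_j$. Hence $\mathcal A\Phi_j=(P,D)$ satisfies
\begin{equation}\label{eq:null}
P=2\re F''=-2\dive\bw_j,\qquad D=2\db\bw_j .
\end{equation}
Define $\sigma_j[F]=\mathcal A(\psi_j\Phi_j)$ and $\bv_j[F]=\psi_j\bw_j$. The field $\bv_j[F]$ vanishes on $\partial\Omega$. If $F$ is a polynomial, then $\sigma_j[F]\in\cE$.

Let $\langle\sigma,\sigma'\rangle=\re(D\overline{D'})-\frac12PP'$ be the density of the bilinear form $E_{1/2}$. By \eqref{eq:complex} and \eqref{eq:null}, the integrand of
\[
I_j(F;\sigma'):=\int_{Z_j}\bigl(\langle\sigma_j[F],\sigma'\rangle-\sigma':\epsilon(\bv_j[F])\bigr)dx
\]
vanishes in $\Omega\setminus Z_j$. Consequently,
\begin{equation}\label{eq:EI}
E_{1/2}(\sigma_j[F],\sigma')=I_j(F;\sigma')\qquad\text{for polynomials $F$ and }\sigma'\in\cE .
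\end{equation}

\noindent\textbf{A residue formula.}
Let $F_1$ be a polynomial and let $F_2$ be rational with no finite pole other than $\zeta_0$. Abbreviate $\sigma_j=\sigma_j[F_j]$ and $\bv_j=\bv_j[F_j]$. Apply the divergence theorem in $\Omega$ minus a small disc about $\zeta_0$. With $\boldsymbol n$ the outward normal of the disc, we find
\[
I_2(F_2;\sigma_1)-I_1(F_1;\sigma_2)=\oint(\sigma_1\bv_2-\sigma_2\bv_1)\cdot\boldsymbol n\,ds .
\]
On the circle, $\bv_j=\bw_j$ and $\sigma_j\boldsymbol n\,ds=-i\,d(2\db\Phi_j)=-i\,(F_j''d\zeta-2\,d\bw_j)$. The right-hand side thus equals
\[
\im\oint\overline{\bw_2}\,(F_1''d\zeta-2\,d\bw_1)-\im\oint\overline{\bw_1}\,(F_2''d\zeta-2\,d\bw_2).
\]
Integration by parts shows that $\im\oint\overline{\bw_2}\,d\bw_1=\im\oint\overline{\bw_1}\,d\bw_2$. Hence
\begin{equation}\label{eq:residue}
I_2(F_2;\sigma_1)=I_1(F_1;\sigma_2)+\tfrac12\im\oint LF_1''F_2''\,d\zeta .
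\end{equation}

\noindent\textbf{Runge approximation.}
Fix $n$ and let $1\le k,l\le n$. By Runge's theorem and the position of $\zeta_0$, there is a sequence of polynomials $F_{1,k}$ that tends uniformly to zero near $Z_1$, and near $\zeta_0$ to a second primitive of $(\zeta-\zeta_0)^{k+1}/L$. There is also a sequence of polynomials $F_{2,l}$ that tends uniformly to $(\zeta-\zeta_0)^{-l}$ near $Z_2$. The derivatives converge as well.

Consider the Gram matrix of $E_{1/2}$ on the $2n$ fields $\sigma_1[F_{1,k}],\sigma_2[F_{2,l}]\in\cE$. Pass to the limit first in $F_{2,l}$ and then in $F_{1,k}$. By \eqref{eq:EI}, the diagonal blocks are integrals over $Z_1$ and $Z_2$. The first tends to zero and the second has a finite limit $\mathsf M$. For the mixed entries, use \eqref{eq:EI} with $j=2$, take the first limit, and apply \eqref{eq:residue}. In the second limit the term $I_1$ tends to zero, and the contour term tends to $\pi l(l+1)\delta_{kl}$. The limit matrix is therefore
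\[
\begin{pmatrix}0&\mathsf R\\ \mathsf R&\mathsf M\end{pmatrix},\qquad \mathsf R=\operatorname{diag}(\pi l(l+1)).
\]
It is nonsingular and has an $n$-dimensional isotropic subspace, so it has $n$ negative eigenvalues. The same is true of nearby Gram matrices. Since $n$ is arbitrary, the index is infinite.
\end{proof}

\subsection{The classification}
\begin{theorem}\label{thm:main}
Let $d=2$ and let $\bS$ be any symmetric matrix. With $s_\star$ and $b_\Omega$ as in \eqref{eq:sstar} and \eqref{eq:bOmega}, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item The system \eqref{eq:model} is well posed.
\item The control problem \eqref{eq:J} has a solution for all initial data in $\bV\times X$.
\item Either $s_\star>-b_\Omega$, or $s_\star=-b_\Omega$ and one of the following holds: $\Omega$ has a clamped corner; $\Gamma_d$ is contained in a straight line.
\end{enumerate}
In particular, $\be=b_\Omega$.
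\end{theorem}
\begin{proof}
By Theorem~\ref{thm:abstract} and Lemma~\ref{lem:index}, we may assume $s_\star>-\infty$, and we must show that $\ind(B-b)<\infty$ exactly in case (c). The index vanishes for $b\le0$ and is nondecreasing in $b$. Since $0<b_\Omega<1/K$, it suffices to treat $0<b<1/K$. We apply Lemma~\ref{lem:dual}. The number $\varrho$ in \eqref{eq:rho} increases with $b$ and equals $\varrho_\Omega$ at $b=b_\Omega$.

\smallskip\noindent\textbf{Case 1: $\varrho>\varrho_\Omega$.}
Take as origin a clamped corner that realizes $\varrho_\Omega$, or an interior point of a clamped side if $J=0$. Denote the corresponding sector, cutoff and corrector by $W_1$, $\eta_1$, $T_1$. By Lemma~\ref{lem:sector}(i) and \eqref{eq:Esector}, some $\sigma\in\cE(W_1)$ has $E_\varrho(\sigma)<0$. The dilates $\sigma^n(x)=n\sigma(nx)$ have the same energy and tend weakly to zero. Moreover $(1-\eta_1)\sigma^n\to0$ and $T_1\sigma^n\to0$ in $L^2$. By \eqref{eq:loc2}, $\eta_1\sigma^n+T_1\sigma^n$ is a weakly null sequence in $\cE$ whose energy has a negative limit. The index is infinite.

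\smallskip\noindent\textbf{Case 2: $\varrho\le\varrho_\Omega$ and $\varrho<1/2$.}
For $\sigma\in\cE$, let $\sigma_j\in\cE(W_j)$ be the field in \eqref{eq:loc1}. On a subspace of codimension at most $J$,
\[
\|\sigma_j\|_{L^2(G_j)}^2\le CE_\varrho(\sigma_j)\qquad\text{for all }j .
\]
For $j\le J$ this is Lemma~\ref{lem:sector}(ii). For $j>J$ it follows from $E_{1/2}(\sigma_j)\ge0$ and $\varrho<1/2$. Since $T_j\sigma$ is supported in $\overline{G_j}$, Young's inequality gives
\[
E_\varrho(\eta_j\sigma|_{W_j})\ge C^{-1}\|\eta_j\sigma\|_{L^2(G_j)}^2-C\|T_j\sigma\|^2 .
\]
Summing over $j$ and using \eqref{eq:partition}, we get
\[
E_\varrho(\sigma)\ge C^{-1}\|\sigma\|_{L^2(\Omega')}^2-C\sum_j\|T_j\sigma\|^2 .
\]
Each $T_j$ is a compact operator applied to $\sigma|_{\Omega'}$. The right-hand side is therefore nonnegative on a subspace of finite codimension, and the index is finite.

\smallskip\noindent\textbf{Case 3: $\varrho=\varrho_\Omega=1/2$.}
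Here there is no clamped corner. If $\Gamma_d$ lies on a line, each $\sigma\in\cE$ is divergence free in both half-planes bounded by that line. Then $E_{1/2}(\sigma)\ge0$ by Lemma~\ref{lem:sector}(i), and the index is zero. Otherwise the index is infinite by Lemma~\ref{lem:runge}.
\end{proof}

\begin{corollary}\label{cor:3d}
Let $d=3$. Define $b_\Omega$ by \eqref{eq:bOmega}, using the dihedral angles of those edges along a piece of which both faces are clamped. Then $\be\le b_\Omega$, so \eqref{eq:model} is ill posed if $s_\star<-b_\Omega$.
\end{corollary}
\begin{proof}
Let $b_\Omega<b<1/K$. Near a point of a minimizing edge, or of a clamped face if there is no such edge, $\Omega$ coincides with a clamped wedge $W\times\mathbb R$. Case 1 above and \eqref{eq:joint} give $\chi$ and $\sigma\in\cE(W)$ of bounded support with $\cW(\chi\II-\sigma)<b\|\chi\|^2$.

Extend the planar strain $\boldsymbol e=\cC^{-1}(\chi\II-\sigma)$ by zeros to a $3\times3$ tensor. In three dimensions, $\chi\II-\cC\boldsymbol e$ consists of $\sigma$ and a $(3,3)$ entry independent of $x_3$, so it is divergence free. Take a smooth $\psi$ of small support with $\|\psi\|=1$. Put $\chi_n=n\,\psi(x_3)\chi(nx_1,nx_2)$, and define $\boldsymbol e_n$ in the same way. For $\bv\in\bV$, integration by parts bounds
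\[
|(\chi_n,\dive\bv)-(\cC\boldsymbol e_n,\epsilon(\bv))|
\]
by $C$ times the $L^2$ norm of $\bv$ on a set of measure $O(n^{-2})$. By Sobolev's inequality this is $o(1)\|\bv\|_{\bV}$. Hence $\limsup(B\chi_n,\chi_n)\le\cW(\chi\II-\sigma)<b\|\chi\|^2$. Since $\|\chi_n\|=\|\chi\|$ and $\chi_n\rightharpoonup0$, the index of $B-b$ is infinite.
\end{proof}

\subsection{Growth rates of the corner modes}
\begin{theorem}\label{thm:growth}
Let $d=2$ and $-1/(\lambda+3\mu)<s_\star<-b_\Omega$. Define $\varrho\in(\varrho_\Omega,1/2)$ by \eqref{eq:rho} with $b=-s_\star$. For each clamped corner, let $\tau_j$ be the positive root of
\[
\frac{\tau_j\,|\sin\omega_j|}{\sinh(\omega_j\tau_j)}=1-2\varrho ,
\]
and let $\tau_j=0$ if there is none. Then $\tau:=\sum_j\tau_j>0$, and the number $N(\Lambda)$ of growth rates below $\Lambda$, counted with multiplicity, satisfies
\[
N(\Lambda)=\Bigl(\frac{\tau}{2\pi}+o(1)\Bigr)\log\Lambda\qquad\text{as }\Lambda\to\infty .
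\]
Thus the growth rates, arranged in nondecreasing order, satisfy $\Lambda_k^{1/k}\to e^{2\pi/\tau}$. The limit does not depend on $\kappa_p$, $\kappa_\theta$, $\Gamma_p$ or $\Gamma_\theta$.
\end{theorem}
\begin{proof}
The equation for $\tau_j$ is $\varrho_{\omega_j}(\tau_j)=\varrho$. It has a positive root for a corner that realizes $\varrho_\Omega$. Also, $N(\Lambda)$ is the index of $\me+\Lambda^{-1}a$ on $X$. In this proof, $C$ is independent of $\Lambda$ and of the small parameter $\varepsilon$.

\smallskip\noindent\textbf{Upper bound.}
Fix $\tau_j'>\tau_j$. Let $\Pi^j$ be the projection $\Pi_{\tau_j'}$ on $W_j$ for $j\le J$, and let $\Pi^j=0$ for $j>J$. By Lemma~\ref{lem:sector}(i) and \eqref{eq:BW}, there is $\beta>0$ such that $B_{W_j}\ge(b+\beta)(1-\Pi^j)$ for all $j$. Insert \eqref{eq:partition} into $(B\chi,\chi)=\cW(\chi\II-\sigma_\chi)$, and use \eqref{eq:loc1} and \eqref{eq:BW}. This gives
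\begin{equation}\label{eq:upper}
(B\chi,\chi)\ge(b+\beta)\|\chi\|^2-C\sum_{j\le J}\|\Pi^j\eta_j\chi\|^2-C\|\chi\|\sum_j\|T_j\sigma_\chi\| .
\end{equation}

Let $\me+\Lambda^{-1}a$ be negative definite on $Y\subset X$. By \eqref{eq:split}, for $0\ne y\in Y$ the function $\chi=c\cdot y$ satisfies
\begin{equation}\label{eq:neg}
(B\chi,\chi)<b\|\chi\|^2,\qquad\|\chi\|_{H^1}\le C\sqrt\Lambda\,\|\chi\| .
\end{equation}
Put $R_1=\varepsilon^2\Lambda^{-1/2}$. The inequalities of H\"older and Ladyzhenskaya give
\[
\int_{|x-x^j|<R_1}\chi^2\,dx\le CR_1\|\chi\|_{L^4}^2\le CR_1\|\chi\|\,\|\chi\|_{H^1}\le C\varepsilon^2\|\chi\|^2 .
\]
Let $I=(\log R_1,\log R)$, so that $|I|=\frac12\log\Lambda+O(1)$ for fixed $\varepsilon$. By Lemma~\ref{lem:sector}(iii), we can enforce $\|\Pi^j1_I\eta_j\chi\|\le\varepsilon\|\chi\|$ for all $j\le J$ by $\sum_j\tau_j'|I|/\pi+o(|I|)$ linear conditions. A further number of conditions, independent of $\Lambda$, enforces $\|T_j\sigma_\chi\|\le\varepsilon\|\chi\|$ for all $j$.

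Under these conditions, \eqref{eq:upper} yields $(B\chi,\chi)\ge(b+\beta-C\varepsilon)\|\chi\|^2$. For small $\varepsilon$ this contradicts \eqref{eq:neg}. So $\dim Y$ is at most the number of conditions. Letting $\tau_j'\downarrow\tau_j$, we obtain $\limsup N(\Lambda)/\log\Lambda\le\tau/(2\pi)$.

\smallskip\noindent\textbf{Lower bound.}
We use only the corners with $\tau_j>0$. Fix $0<\tau_j'<\tau_j$ and define $\Pi^j$ accordingly. Now $B_{W_j}\le b-\beta$ on the range of $\Pi^j$, for some $\beta>0$. Let
\[
I=\bigl(\ell_0-\tfrac12\log\Lambda,\ \log R_0-1\bigr),
\]
where $\ell_0$ will be chosen below. By Lemma~\ref{lem:sector}(iii), the range of $\Pi^j$ contains a space $Y_j$ of dimension $\tau_j'|I|/\pi+o(|I|)$ on which $\|(1-1_I)f\|\le\varepsilon\|f\|$.

For $f\in Y_j$, Plancherel's theorem bounds by $C\|f\|$ both the $H^1$ norm of $e^\ell f$ on the strip and its $L^2$ norm on each line $\phi=\text{const}$. Multiply $f$ by a smooth cutoff in $(\ell,\phi)$ that equals one on $I\times\{|\phi|\le\omega_j/2-\varepsilon^2\}$, vanishes near $|\phi|=\omega_j/2$, and vanishes where $\operatorname{dist}(\ell,I)\ge1$. The product $\chi_j\in H_0^1(\Omega)$ satisfies
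\[
\eta_j\chi_j=\chi_j,\qquad\|\chi_j-f\|\le C\varepsilon\|f\|,\qquad
\|\nabla\chi_j\|\le C_\varepsilon e^{-\ell_0}\sqrt\Lambda\,\|f\| .
\]

Let $\sigma_j$ be the minimizer in \eqref{eq:BW} for $\chi_j$. A number of linear conditions independent of $\Lambda$ enforces $\|T_j\sigma_j\|\le\varepsilon\|\chi_j\|$. For $\chi=\sum_j\chi_j$, use the stress $\sum_j(\eta_j\sigma_j+T_j\sigma_j)\in\cE$ in Lemma~\ref{lem:dual}. The summands have disjoint supports, and $\chi_j\II-\eta_j\sigma_j=\eta_j(\chi_j\II-\sigma_j)$. Therefore
\[
(B\chi,\chi)\le\sum_j(B_{W_j}\chi_j,\chi_j)+C\varepsilon\|\chi\|^2\le(b-\beta+C\varepsilon)\|\chi\|^2 .
\]
For $y=\chi c_\star\in X$ we conclude that
\[
\me(y,y)+\Lambda^{-1}a(y,y)\le\bigl(-\beta+C\varepsilon+C_\varepsilon e^{-2\ell_0}\bigr)\|\chi\|^2 .
\]
Choose $\varepsilon$ small and then $\ell_0$ large, so that the bracket is negative. Then $N(\Lambda)\ge\sum_j\tau_j'|I|/\pi-o(|I|)$. Letting $\tau_j'\uparrow\tau_j$ completes the proof.
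\end{proof}

\section{Discrete formulation}\label{sec:discrete}
In this section and the next, $d=2$ or $3$. We use shape-regular simplicial meshes of size $h$ that resolve the boundary partitions. Let $\bV_h\subset\bV$ and $X_h=Q_h\times\Psi_h\subset X$ be finite element spaces that contain the continuous piecewise linear functions of $\bV$ and $X$. Let $R_h:X\to X_h$ be the elliptic projection. Define $U_h$, $\bu_{\ff,h}$, $B_h=\dive U_h$ and $\mh$ as before, with $\bV_h$ in place of $\bV$.

Let $t_k=k\Delta t$ be a uniform partition of $[0,T]$, and let $\dt y^k=(y^k-y^{k-1})/\Delta t$. For a source term, the superscript $k$ denotes its mean over $(t_{k-1},t_k]$. Let $\bu_h^0$ and $y_h^0$ be the elliptic projections of $\bu_0$ and $y_0$. Given $\delta\ge0$, we seek $(\bu_h^k,y_h^k)\in\bV_h\times X_h$ such that, for all $(\bv,z)\in\bV_h\times X_h$,
\begin{subequations}\label{eq:scheme}
\begin{align}
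a_{\bu}(\dt\bu_h^k,\bv)-(c\cdot\dt y_h^k,\dive\bv)&=(\ff^k,\bv),\\
(\bS\dt y_h^k,z)+(\dive\dt\bu_h^k,c\cdot z)+a(y_h^k+\delta\,\dt y_h^k,z)&=-(\mm^k,z).
\end{align}
\end{subequations}
For $\delta=0$ this is the dG(0) scheme of \cite{Lee}. The optional term with $\delta$ is the stabilization of \cite{AGLR}.

The discrete state $(\bu_h,y_h)$ equals $(\bu_h^k,y_h^k)$ on $(t_{k-1},t_k]$. The discrete control problem is to minimize \eqref{eq:J}, evaluated at this state, over $\mathcal M_{ad}$. The controls are not discretized \cite{Hinze}. Eliminating the displacement and writing $g_h=-\mm-c\,\dive\bu_{\ff,h}$, we obtain
\begin{gather}
\mh(\dt y_h^k,z)+a(y_h^k+\delta\,\dt y_h^k,z)=(g_h^k,z)\qquad\forall z\in X_h,\label{eq:dreduced}\\
\bu_h^k=\bu_h^0+U_h\bigl(c\cdot(y_h^k-y_h^0)\bigr)+\int_0^{t_k}\bu_{\ff,h}\,dt .\label{eq:du}
\end{gather}

\section{A priori error analysis}\label{sec:error}
Throughout this section we assume that
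\begin{equation}\label{eq:H}
C_s>0,\qquad s_\star>-\be,\qquad -s_\star\text{ is not an eigenvalue of }B .
\end{equation}
The last condition excludes only a discrete subset of $(-\be,\infty)$. We fix $r\in(0,1]$ such that
\begin{equation}\label{eq:R}
\|U\chi\|_{H^{1+r}}\le C\|\chi\|_{H^r},\qquad\|\bu_{\ff}\|_{H^{1+r}}\le C\|\ff\|,\qquad\|z\|_{H^{1+r}}\le C\|Az\| .
\end{equation}
Such an $r$ always exists. Indeed, by \cite{HJKR}, for small $r>0$ these coercive mixed problems define isomorphisms from $H^{1+r}$ onto the dual of $H^{1-r}$, both spaces carrying the Dirichlet condition. The functional $\bv\mapsto(\chi,\dive\bv)$ belongs to that dual if $\chi\in H^r$ and $r<1/2$. The constants below may depend on $T$ and the coefficients, but not on $h$, $\Delta t$ or $\delta$.

\subsection{Analysis of the forward equation}
Standard approximation, interpolation and duality arguments give
\begin{equation}\label{eq:approx}
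\begin{gathered}
\|(U-U_h)\chi\|_{\bV}\le C\|\chi\|^{1-r}(h\|\chi\|_{H^1})^r,\\
\|\bu_{\ff}-\bu_{\ff,h}\|_{\bV}\le Ch^r\|\ff\|,\qquad\|z-R_hz\|\le Ch^r\|z\|_X .
\end{gathered}
\end{equation}
By Galerkin orthogonality, $((B-B_h)\chi,\chi')=a_{\bu}((U-U_h)\chi,(U-U_h)\chi')$. Hence, for $y\in H$, $z\in X$ and $\varepsilon>0$,
\begin{gather}
|\me(y,z)-\mh(y,R_hz)|\le Ch^r\|y\|\,\|z\|_X,\label{eq:cons}\\
0\le\me(z,z)-\mh(z,z)\le\varepsilon\|z\|^2+C_\varepsilon h^2\|z\|_X^2 .\label{eq:loss}
\end{gather}
Thus discretization lowers the effective mass. The numerical dissipation of the scheme will compensate for the last term in \eqref{eq:loss}.

\begin{lemma}\label{lem:garding}
Let $n=\ind\me$, and let $\varphi_1,\dots,\varphi_n$ be the modes with negative $\nu_i$. Put $\tilde\varphi_i=\Lambda_i^{1/2}\varphi_i$. There are $c_0,C_1,h_0>0$ such that
\begin{align}
2c_0\|z\|^2&\le\me(z,z)+2\sum_{i=1}^n\me(z,\tilde\varphi_i)^2&&\forall z\in H,\label{eq:G}\\
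c_0\|z\|^2&\le\mh(z,z)+C_1h^2\|z\|_X^2+4\sum_{i=1}^n\mh(z,R_h\tilde\varphi_i)^2&&\forall z\in X_h,\ h\le h_0.\label{eq:Gh}
\end{align}
\end{lemma}
\begin{proof}
We have $\me(\tilde\varphi_i,\tilde\varphi_j)=-\delta_{ij}$. The element $z^+=z+\sum_i\me(z,\tilde\varphi_i)\tilde\varphi_i$ is $\me$-orthogonal to every $\tilde\varphi_i$. Hence $\me(z^+,z^+)\ge0$, since otherwise the index would exceed $n$. The right-hand side of \eqref{eq:G} equals
\[
[z]^2:=\me(z^+,z^+)+\sum_i\me(z,\tilde\varphi_i)^2 .
\]
The Cauchy--Schwarz inequality gives $|\me(z,z')|\le[z][z']\le C[z]\,\|z'\|$. By \eqref{eq:split} and \eqref{eq:H}, the operator of $\me$ is boundedly invertible on $H$. Therefore $\|z\|\le C[z]$, which is \eqref{eq:G}. For \eqref{eq:Gh}, use \eqref{eq:loss} with $\varepsilon=c_0/2$, apply \eqref{eq:cons} to each term of the sum, and take $h$ small.
\end{proof}

\begin{lemma}\label{lem:stab}
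The solution of \eqref{eq:reduced} satisfies
\begin{equation}\label{eq:maxreg}
\|y\|_{L^\infty X}+\|\dot y\|_{L^2H}+\|Ay\|_{L^2H}\le C(\|y_0\|_X+\|g\|_{L^2H}).
\end{equation}
Moreover, there are $C_0,\varepsilon_0>0$ such that, if
\begin{equation}\label{eq:CFL}
C_0h^2\le\Delta t+\delta\le\varepsilon_0 ,
\end{equation}
then \eqref{eq:scheme} has a unique solution, and
\begin{equation}\label{eq:stab}
\max_k\|y_h^k\|_X^2+\Delta t\sum_k\|\dt y_h^k\|^2\le C\bigl(\|y_h^0\|_X^2+\|g_h\|_{L^2H}^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We begin with the scheme. Take $C_0=4C_1$ and $\varepsilon_0\le C_0h_0^2$, and write $e=\dt y_h^k$. Testing \eqref{eq:dreduced} with $e$ and with $R_h\tilde\varphi_i$ gives
\begin{gather*}
\mh(e,e)+(\delta+\tfrac12\Delta t)\|e\|_X^2+\tfrac12\dt\|y_h^k\|_X^2=(g_h^k,e),\\
|\mh(e,R_h\tilde\varphi_i)|\le C\bigl(\|g_h^k\|+\|y_h^k\|_X+\delta\|e\|_X\bigr).
\end{gather*}
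By \eqref{eq:CFL}, $\delta+\frac12\Delta t\ge C_1h^2+\frac14\delta$. Hence \eqref{eq:Gh} and Young's inequality yield
\[
\tfrac12c_0\|e\|^2+\tfrac14\delta\|e\|_X^2+\tfrac12\dt\|y_h^k\|_X^2\le C\bigl(\|g_h^k\|^2+\|y_h^k\|_X^2+\delta^2\|e\|_X^2\bigr).
\]
For small $\varepsilon_0$ the last term is absorbed, and the discrete Gronwall inequality gives \eqref{eq:stab}. This bound implies uniqueness, and hence existence, for the square linear system \eqref{eq:dreduced}.

For \eqref{eq:maxreg}, note that no $\nu_k$ vanishes, because the operator of $\me$ is invertible. Any finite partial sum of $\sum y_k\varphi_k$ that includes $\varphi_1,\dots,\varphi_n$ solves a Galerkin system. Test this system with the time derivative of the sum and with the $\tilde\varphi_i$, and use \eqref{eq:G} and Gronwall's inequality as above. In the limit we obtain the bounds on $y$ and $\dot y$. The equation then bounds $Ay$.
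\end{proof}

\begin{lemma}\label{lem:forward}
Assume \eqref{eq:CFL} and $\bu_0\in\bV\cap H^{1+r}(\Omega)^d$. The continuous and discrete states with the same control $\mm\in L^2H$ satisfy
\begin{multline*}
\|y-y_h\|_{L^2H}+\|\bu-\bu_h\|_{L^2\bV}\\
\le C(h^r+\Delta t+\delta)\bigl(\|\bu_0\|_{H^{1+r}}+\|y_0\|_X+\|\ff\|_{L^2L^2}+\|\mm\|_{L^2H}\bigr).
\end{multline*}
\end{lemma}
\begin{proof}
By linearity we may assume that the last bracket equals one. Let $Y$ be the piecewise linear interpolant in time of the $y_h^k$. By \eqref{eq:stab}, $\|\dot Y\|_{L^2H}\le C$ and $\|Y-y_h\|_{L^2H}\le C\Delta t$.

Given $\psi$ with $\|\psi\|_{L^2H}=1$, let $z$ solve the adjoint problem
\[
-\me(\dot z,\cdot)+a(z,\cdot)=(\psi,\cdot),\qquad z(T)=0 .
\]
After reversing time, \eqref{eq:maxreg} applies to $z$. Let a bar denote the mean on each time interval. Integrate by parts in time and use \eqref{eq:dreduced} with the test function $R_hz(t)$. This gives
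\begin{align*}
\int_0^T(y-Y,\psi)\,dt={}&\me(y_0-y_h^0,z(0))+\int_0^T\bigl[(g,z)-(\bar g_h,R_hz)\bigr]dt\\
&-\int_0^T\bigl[\me(\dot Y,z)-\mh(\dot Y,R_hz)\bigr]dt\\
&+\int_0^T(y_h-Y+\delta\dot Y,Az)\,dt .
\end{align*}
The first and third terms are $O(h^r)$ by \eqref{eq:approx} and \eqref{eq:cons}. The fourth is $O(\Delta t+\delta)$. The second equals
\[
\int_0^T\bigl[(g,z-\bar z)+(\bar g-\bar g_h,z)+(\bar g_h,z-R_hz)\bigr]dt,
\]
which is $O(\Delta t+h^r)$. This proves the bound on $y-y_h$.

For the displacement, subtract \eqref{eq:du} from \eqref{eq:u}. Then use \eqref{eq:approx}, the bound just proved, and the fact that the function equal to $\int_t^{t_k}\bu_{\ff}$ on $(t_{k-1},t_k]$ has $L^2\bV$ norm at most $C\Delta t$.
\end{proof}

\subsection{Estimates for variational discretization of controls}
\begin{theorem}\label{thm:error}
Let $d=2$ or $3$. Assume \eqref{eq:H}, \eqref{eq:R} and \eqref{eq:CFL}, and let $y_0\in X$ and $\bu_0\in\bV\cap H^{1+r}(\Omega)^d$. Then the continuous and discrete control problems have unique solutions $(\bar\mm,\bu,y)$ and $(\bar\mm_h,\bu_h,y_h)$, and
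\[
\|\bar\mm-\bar\mm_h\|_{L^2H}+\|y-y_h\|_{L^2H}+\|\bu-\bu_h\|_{L^2\bV}\le C(h^r+\Delta t+\delta).
\]
In particular, the error is $\mathcal O(h^r+\Delta t)$ for $\delta=0$ when $C_0h^2\le\Delta t\le\varepsilon_0$, and for $\delta=C_0h^2$ when $h$ and $\Delta t$ are small, with no relation between them.
\end{theorem}
\begin{proof}
Let $j$ and $j_h$ be the reduced functionals. They are continuous by Lemma~\ref{lem:stab}, and strongly convex with modulus $\gamma=\min(\gamma_p,\gamma_\theta)$. So each has a unique minimizer on $\mathcal M_{ad}$. The two variational inequalities give
\[
\gamma\|\bar\mm-\bar\mm_h\|_{L^2H}^2\le\bigl(j_h'(\bar\mm)-j_h'(\bar\mm_h)\bigr)(\bar\mm-\bar\mm_h)\le\bigl(j_h'(\bar\mm)-j'(\bar\mm)\bigr)(\bar\mm-\bar\mm_h).
\]
Write the control-to-state maps as $\mm\mapsto\mathcal S\mm+w$ and $\mm\mapsto\mathcal S_h\mm+w_h$, with values in $L^2((0,T)\times\Omega)^{d+2}$. Lemma~\ref{lem:forward} shows that
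\[
\|\mathcal S-\mathcal S_h\|+\|w-w_h\|\le C(h^r+\Delta t+\delta),
\]
where the first norm is the operator norm. Since the tracking term is quadratic, $\|j_h'(\bar\mm)-j'(\bar\mm)\|$ has a bound of the same form. This proves the estimate for the controls. The estimate for the states follows from Lemma~\ref{lem:forward} applied with the control $\bar\mm_h$, together with \eqref{eq:maxreg} and \eqref{eq:u} applied with the control $\bar\mm-\bar\mm_h$ and zero remaining data.
\end{proof}

\section{Sharpness of the time step condition}\label{sec:example}
We show by an exact calculation that the lower bound in \eqref{eq:CFL} cannot be removed from Lemma~\ref{lem:stab}, even for the inf-sup stable elements used in \cite{Lee}.

Let $\Omega=(0,1)^2$. Let $\Gamma_d$ be the bottom side and $\Gamma_p=\Gamma_\theta$ the top side. Divide $\Omega$ into squares of side $h=1/n$ and cut each along its diagonal of positive slope. We use the spaces $[\mathbb P_2]^2\times\mathbb P_1\times\mathbb P_1$ and $\delta=0$. Put
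\[
\varrho_{\rm TH}=\frac{153-80\sqrt3}{32}=0.4511\ldots<\frac12 .
\]

\begin{theorem}\label{thm:TH}
In this configuration, suppose that $C_s>0$ and
\[
\frac1{\lambda+\mu+\mu/\varrho_{\rm TH}}<-s_\star<\frac1{\lambda+3\mu}.
\]
Then $\me$ is coercive on $H$, so all solutions of \eqref{eq:reduced} with $g=0$ decay exponentially. However, there are $c_1,c_2>0$ such that, for all small $h$ and all $\Delta t<c_1h^2$, the scheme \eqref{eq:dreduced} with $g_h=0$ has a solution with
\[
\|y_h^k\|\ge e^{c_2t_k/h^2}\|y_h^0\|>0\qquad\text{for all }k.
\]
\end{theorem}
\begin{proof}
Case 3 in the proof of Theorem~\ref{thm:main} gives $B\ge1/(\lambda+3\mu)$. By \eqref{eq:split}, $\me$ is coercive, and \eqref{eq:H} holds with index zero. We construct a negative direction of $\mh$. Rayleigh quotients of $B_h$ are scale invariant, so we first work with the mesh of unit size on the half-plane $x_2>0$.

\smallskip\noindent\textbf{A boundary mode.}
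Let $P$ be piecewise linear with $P(j,0)=(-1)^j$ and $P=0$ at all other vertices. In the column $0<x_1<1$, we have $\int P^2=1/6$. The gradient of $P$ is $(-2,1)$ on the lower triangle of the first square and $(0,-1)$ on the upper one.

We seek a piecewise quadratic $\bw$ that vanishes on $x_2=0$, decays as $x_2\to\infty$, and changes sign under $x_1\mapsto x_1+1$, such that
\begin{equation}\label{eq:w}
(\nabla\bw,\nabla\bv)=(P,\dive\bv)=-(\nabla P,\bv)
\end{equation}
for all compactly supported piecewise quadratic $\bv$ that vanish on $x_2=0$. The edge midpoint rule is exact for quadratics. Up to alternating translates, the only nonzero nodal loads are therefore
\[
(-\tfrac13,\tfrac13)\text{ at }(0,\tfrac12),\qquad(\tfrac13,0)\text{ at }(\tfrac12,\tfrac12),\qquad(0,\tfrac16)\text{ at }(\tfrac12,1).
\]

The scalar $\mathbb P_2$ stiffness matrix has diagonal entries $4$ at vertices and $16/3$ at midpoints. Its other nonzero entries are $-4/3$ between nodes at distance $1/2$ and $1/3$ between vertices at distance $1$. By antiperiodicity, the lines $x_1=0$ and $x_1=1/2$ decouple. Let $w_i$ denote the value at height $i/2$, with $w_0=0$.

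On $x_1=1/2$ the operator is $\frac43(4w_i-w_{i-1}-w_{i+1})$, and decaying solutions behave like $q^i$ with $q=2-\sqrt3$. A unit load at $i=1$ gives $w_1=\frac34q$. A unit load at $i=2$ gives $w_2=3q^2$.

On $x_1=0$ the operator is the same for odd $i$. For even $i$ it is
\[
\tfrac{10}3w_i-\tfrac43(w_{i-1}+w_{i+1})+\tfrac13(w_{i-2}+w_{i+2}).
\]
A unit load at $i=1$ gives $(w_1,w_2,w_3)=\frac1{128}(27,12,3)$ and $w_i=0$ for $i\ge4$.

Thus $\bw$ exists and decays exponentially. Its Dirichlet energy per column is
\[
\frac29\cdot\frac{27}{128}+\frac19\cdot\frac{3q}4+\frac1{36}\cdot3q^2=\frac3{64}+\frac{9-5\sqrt3}{12}=\frac{\varrho_{\rm TH}}6 .
\]
Recall that $|\nabla\bv|^2-|2\db\bv|^2=2\det\nabla\bv$ is a null Lagrangian. Hence $|2\db\bw|^2$ also has integral $\varrho_{\rm TH}/6$ per column. By \eqref{eq:complex}, the stress $\sigma=(P,-2\db\bw)$ satisfies $(\sigma,\epsilon(\bv))=0$ for all test fields of \eqref{eq:w}.

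\smallskip\noindent\textbf{Restriction to the square.}
On $(0,n)^2$ we have $\|P\|^2=n/6$. Let $\bv\in\bV_h$ with $a_{\bu}(\bv,\bv)=1$. Then $\|\nabla\bv\|\le C$ by Korn's inequality, whose constant is scale invariant. Summing along a vertical line and using inverse estimates gives $|\bv(x)|\le C(1+x_2)^{1/2}$.

If the nodal values of $\bv$ on the three free sides are set to zero, we obtain a test field of \eqref{eq:w}. So only those nodes contribute to $(\sigma,\epsilon(\bv))$. Since $\sigma$ decays exponentially in $x_2$, we get $|(\sigma,\epsilon(\bv))|\le C$ uniformly in $n$. The number $\beta=|(P,\dive\bv)|/\|P\|$ therefore satisfies
\[
\beta\le\|\dive\bv\|,\qquad\beta\le\varrho_{\rm TH}^{1/2}\|2\db\bv\|+Cn^{-1/2}.
\]
By \eqref{eq:complex}, $(K+\mu/\varrho_{\rm TH})\beta^2\le1+Cn^{-1/2}$. Taking the supremum over $\bv$, we obtain
\[
(B_hP,P)\le\frac{1+Cn^{-1/2}}{K+\mu/\varrho_{\rm TH}}\,\|P\|^2 .
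\]

\noindent\textbf{The growing solution.}
Return to the unit square and put $y=Pc_\star\in X_h$. For small $h$, the last estimate and an inverse inequality give
\[
\mh(y,y)=((B_h+s_\star)P,P)\le-C^{-1}\|P\|^2\le-c_1h^2\|y\|_X^2 .
\]
Let $\nu_h$ be the smallest eigenvalue of $\mh$ relative to $a$ on $X_h$, with eigenfunction $\varphi_h$. The preceding inequality and \eqref{eq:Gh}, in which the sum is now empty, show that $-C_1h^2\le\nu_h\le-c_1h^2$. For $\Delta t<c_1h^2$, the sequence
\[
y_h^k=(1-\Delta t/|\nu_h|)^{-k}\varphi_h
\]
solves \eqref{eq:dreduced} with $g_h=0$. Since $(1-x)^{-1}\ge e^x$ for $0\le x<1$, the claim holds with $c_2=1/C_1$.
\end{proof}

\section{Conclusions}
For plane polygons, constant coefficients and an isotropic skeleton, we have replaced the sign assumptions on the storage matrix by a necessary and sufficient condition for well-posedness and for the existence of optimal controls. The admissible amount of negative net storage is explicit and is set by the clamped boundary. Just beyond a corner threshold, the unstable modes obey a logarithmic counting law. Under \eqref{eq:H}, the dG(0) scheme approximates the optimal controls provided that the time step is not too small or the scheme is stabilized.

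Two questions are not settled here. One is the exact threshold for polyhedra, where the vertices may also contribute. The other is the convergence of the scheme in the well-posed cases excluded by \eqref{eq:H}.

\end{document}
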